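# Lower Bounds for Two-View Motion Segmentation by Global Dimension Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Global dimension minimization, introduced by Poling and Lerman, segments motions by making the estimated dimensions of the clusters small. We determine its large-sample accuracy when the data reach an intersection of two subspaces and the objective has a first-order preference there for the wrong cluster. For hyperplanes and the empirical dimension with parameter $\epsilon\in(0,1)$, bounded noise of small size $\tau$ then forces an error rate of order at least $\tau^{1-\epsilon/2}$. If every cluster attracts points in this way, a single unrejected outlier among $N$ exact points forces order $N^{1/2+\epsilon/4}$ errors. For $\epsilon<2/3$, minimizing near the correct partition attains both bounds. For $\epsilon>2/3$, a fixed fraction of even exact data is misclassified. Over two-view scenes with solid and planar bodies, the critical value is $2/5$. Finally, for a broad class of continuous dimension estimators, we characterize the rates that can be attained on hyperplane models by minimizing near the correct partition. For monotone $R$, the rate $\tau R(\tau)$ is attainable exactly when $\int_0^1 d\tau/(\tau R(\tau)^2)<\infty$.

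## 1 Introduction

In two-view motion segmentation, features are matched between two images and must be grouped by the rigid body that carries them. If $a,a'\in\mathbb R^3$ are the homogeneous image coordinates of a feature, the vectors $a\otimes a'$ from one body lie in a proper subspace of $\mathbb R^9$ [2]. The task is thus to cluster subspaces. These subspaces have unknown dimensions and large intersections.

One strategy is to score a partition by the complexity of its parts, using coding length [5] or rank [9]. Poling and Lerman [7] proposed *global dimension minimization* (GDM). Its score is the $p$-norm of the *empirical dimensions* of the parts, which are continuous substitutes for rank with a parameter $\epsilon$. They recommend $\epsilon$ between $0.3$ and $0.7$ and use $0.35$.

The recovery theorem of [7] concerns exact data on subspaces of equal dimension, and it uses true rank in the score. It therefore says nothing about perturbed data, which are the reason for replacing rank by an estimator. We are not aware of earlier error bounds for GDM on such data.

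The closest results concern other objectives. Lerman and Zhang [3] found a phase transition in the exponent when subspaces are fitted by minimizing powers of distances in the presence of outliers. Their negative result, like ours, rests on the failure of a first-order optimality condition at the truth. Liu, Wang and Balzano [4] bounded the error of $K$-subspaces from above in a noisy Gaussian model. The asymptotic bias of criteria optimized over partitions was studied by Bryant and Williamson [1].

The purpose of this paper is to show how far the guarantee of [7] can be extended. We find the error exponent of the empirical dimension and the value of $\epsilon$ at which it breaks down. We then determine how much can be gained by changing the estimator. In particular, for every estimator in our class there is a scene in which one false correspondence causes a number of errors that is not $O(\sqrt{N\log N})$.

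The lower bounds hold for global minimizers. They also hold for an idealized algorithm that searches only near the correct partition, and the matching upper bounds are proved for that algorithm.

The paper is organized as follows: §2 formulates the model; §3 describes the estimators and the source of their bias; §4 states the bounds; §5 applies them to two-view scenes; §6 concludes. All proofs are in the appendix.

## 2 Formulating the Segmentation Model

Let $(y_n,x_n)$, $n=1,\dots,N$, be i.i.d. The class $y_n$ equals $k\in\{1,\dots,K\}$ with probability $\pi_k>0$, where $K\ge2$. Given $y_n=k$, the vector $x_n\in\mathbb R^D$ has a compactly supported law $\mu_k$. Let $L_k$ be the span of its support, $d_k=\dim L_k$, and $P_k$ the orthogonal projector onto $L_k$. Put $\Sigma_k=\pi_k\int xx^T\,d\mu_k$.

We write $c,C$ for positive constants that do not depend on $N$, the noise level or the partition. Throughout, we assume a margin condition in the style of Mammen and Tsybakov [6]: for some $\gamma>0$,
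$$\mu_j\{x:\operatorname{dist}(x,L_k)\le r\}\le Cr^\gamma\qquad(j\ne k,\ r>0).\tag{1}$$
A *hyperplane model* is one with $\gamma=1$ and all $d_k=D-1$.

We observe vectors $v_n$ in one of two settings.

**The noise setting.** For each noise level $\tau\in[0,1]$, the triples $(y_n,x_n,v_n)$ are i.i.d. with $|v_n-x_n|\le C\tau$. The matrices $\Sigma_k(\tau)=E[v_nv_n^T\mathbf 1_{y_n=k}]$ are $C^1$ functions of $\tau^2$ and satisfy $\Sigma_k(\tau)\succeq c\tau^2I$. Independent, bounded, centered isotropic noise is an example. The case $\tau=0$ is exact data.

**The outlier setting.** The model is a hyperplane model and $v_n=x_n$. One fixed vector $z\notin\bigcup_kL_k$ is appended and must be placed in some cluster. Here we set $\tau=N^{-1/2}$.

A statement holds *eventually* if it holds almost surely for all large $N$. In the noise setting, this is required for each sufficiently small fixed $\tau\ge0$.

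For a partition $\Pi=(\Pi_1,\dots,\Pi_K)$, let $\operatorname{err}(\Pi)$ be the fraction of $v_1,\dots,v_N$ that it misclassifies. We always number the clusters so as to minimize this fraction.

As a benchmark, assign each point to the nearest true subspace. By (1), this has error $O(\tau^\gamma)$ in the noise setting and no errors in the outlier setting.

## 3 Global Dimension

### 3.1 On Dimension Estimators

Let $f$ be a continuous function on nonzero positive semidefinite matrices that is invariant under scaling and orthogonal conjugation. We also view $f$ as a symmetric function of the eigenvalues. We call it a *regular estimator* if:

1. $f=1$ on matrices of rank one, and $f>1$ on matrices of higher rank.
2. Let $1\le d<D$ and $\lambda^0\in(0,\infty)^d$. In a neighborhood of $(\lambda^0;0)$ in $(0,\infty)^d\times[0,\infty)^{D-d}$, the gradient $\nabla_\lambda f(\lambda;s)$ exists and is jointly continuous, and $f$ is nondecreasing in each coordinate of $s$.

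Thus thickening a flat cloud does not lower its dimension. No smoothness is required in the small eigenvalues $s$.

For $\epsilon\in(0,1)$ and $\delta=\epsilon/(1-\epsilon)$, the empirical dimension of [7] is
$$\hat d_\epsilon(A)=\frac{(\operatorname{tr}A^{\epsilon/2})^{1/\epsilon}}{(\operatorname{tr}A^{\delta/2})^{1/\delta}}.$$
It is regular; see (13). So are the ratio $(\operatorname{tr}A)^2/\operatorname{tr}A^2$ and the effective rank of [8].

Fix $p>0$, and put $F=f^p$ and $F(0)=0$. The $p$th power of the global dimension is
$$J(\Pi)=\sum_{k=1}^KF(A_k(\Pi)),\qquad A_k(\Pi)=\frac1N\sum_{v\in\Pi_k}vv^T.$$

For $\eta\in(0,1]$, an *$\eta$-minimizer* minimizes $J$ among partitions with error at most $\eta$. The choice $\eta=1$ gives global minimizers, and a small $\eta$ represents an ideal initialization.

A partition is *stable* if no reassignment of a single point lowers $J$. The final stage of the algorithm in [7], when run to termination, returns a stable partition.

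### 3.2 On Bias at Intersections

Adding a point of $L_k$ to cluster $k$ leaves its rank unchanged, but it can change its estimated dimension. The first-order effect is the quadratic form
$$q_k(x)=\frac{d}{d\alpha}\Big|_{\alpha=0}F\big(\Sigma_k+\alpha P_kxx^TP_k\big).$$
We say that cluster $k$ *attracts* class $j\ne k$ if, for some $b>0$ and all small $r>0$,
$$\mu_j\{x:\operatorname{dist}(x,L_k)\le r,\ q_j(x)-q_k(x)\ge b\}\ge cr^\gamma.\tag{2}$$
In the noise setting, the model is *biased* if some cluster attracts another class. In the outlier setting, it is *biased* if every cluster does.

For example, suppose two classes in a hyperplane model have densities bounded below near a common point $x$. Then one attracts the other whenever $q_j(x)\ne q_k(x)$. In §5 we construct biased two-view scenes for every regular estimator.

## 4 Bounds on the Misclassification Rate

### 4.1 On Empirical Dimension

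**Theorem 1.** *Let $f=\hat d_\epsilon$ with $\epsilon\in(0,1)$, let $p>0$ and $\eta\in(0,1]$, and put $\epsilon_c=2\gamma/(\gamma+2)$. In either setting, the following hold eventually.*

*(a) If the model is biased, every stable partition and every $\eta$-minimizer has*
$$\operatorname{err}(\Pi)\ge c\,\tau^{\gamma(1-\epsilon/2)}.$$

*(b) If $\epsilon<\epsilon_c$ and $\eta$ is small enough, every $\eta$-minimizer has*
$$\operatorname{err}(\Pi)\le C\tau^{\gamma(1-\epsilon/2)}.$$
*In particular, it makes no errors when $\tau=0$.*

*(c) If $\epsilon>\epsilon_c$ and the model is biased, every $\eta$-minimizer has $\operatorname{err}(\Pi)\ge c_\eta>0$. This includes $\tau=0$.*

The following heuristic explains the exponents. Reassigning the attracted points within distance $r$ of $L_k$ lowers $J$ by about $r^\gamma$. It also raises a small eigenvalue from about $\tau^2$ to $\tau^2+r^{\gamma+2}$, at a cost of about $(\tau^2+r^{\gamma+2})^{\epsilon/2}-\tau^\epsilon$. Below $\epsilon_c$, the two effects balance at $r\approx\tau^{1-\epsilon/2}$. Above $\epsilon_c$, the gain wins even without noise.

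Consider $\epsilon=0.35$, a small $\eta$, and a hyperplane model in which every cluster attracts another class. Exact data are eventually segmented perfectly. After one outlier is appended, order $N^{0.5875}$ inliers are misclassified.

### 4.2 On Other Estimators

One might hope that a better estimator would reach the benchmark rate $\tau$ on hyperplane models. The next theorem rules this out and identifies the rates that can be reached.

**Theorem 2.** *Let $p>0$, let $R:(0,1]\to[1,\infty)$ be continuous and nonincreasing, and put*
$$I(R)=\int_0^1\frac{d\tau}{\tau R(\tau)^2}.$$

*(a) Suppose $I(R)=\infty$. Take any regular estimator, any hyperplane model that is biased for it, and any $\eta\in(0,1]$. Consider the event that every $\eta$-minimizer has $\operatorname{err}(\Pi)>\tau R(\tau)$. In the noise setting, there are arbitrarily small $\tau>0$ for which this event almost surely occurs for all large $N$. In the outlier setting, it almost surely occurs for infinitely many $N$.*

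*(b) Suppose $I(R)<\infty$. There is a regular estimator such that, for every hyperplane model, in either setting, and for all small enough $\eta$, eventually every $\eta$-minimizer has $\operatorname{err}(\Pi)\le C\tau R(\tau)$. This estimator never exceeds the rank, and it equals the rank when the nonzero eigenvalues are equal.*

Thus the rate $\tau(\log1/\tau)^\beta$ is attainable exactly when $\beta>1/2$. The same holds for $\sqrt N(\log N)^\beta$ errors after one outlier. The estimator in (b) retains the four properties established for the empirical dimension in [7, Theorem 1].

The obstruction is that a dimension estimator is bounded. To resist attraction at noise level $\tau$, it must increase by about $R(\tau)^{-2}$ as the smallest eigenvalue passes through the scale $\tau^2$. These increases must be summable over all dyadic scales.

## 5 Results for Two-View Scenes

A *body* consists of a rigid motion $X\mapsto X'$ and a compactly supported distribution of features $X\in\mathbb R^3$, with $X_3,X_3'>0$ on the support. It is *solid* if the distribution has a bounded density with respect to volume. It is *planar* if it has a bounded density with respect to area on a plane. We require that its image is not contained in a line in either view.

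The data vector is $x=a\otimes a'$, where $a=X/X_3$ and $a'=X'/X_3'$. A *scene* is a mixture of solid and planar bodies in which no $L_j$ is contained in another $L_k$.

*Image noise* replaces $x$ by $(a+\tau\xi)\otimes(a'+\tau\xi')$. Here $\xi$ and $\xi'$ are bounded, centered, independent of each other and of the feature and its class, and have covariance $H=\operatorname{diag}(1,1,0)$.

**Theorem 3.** *Fix a regular estimator and $p>0$.*

*(a) Every scene satisfies (1) with $\gamma=1/2$, and image noise satisfies the assumptions of the noise setting.*

*(b) Some scene of two translating solid bodies is a hyperplane model in which each cluster attracts the other class.*

*(c) Some scene of one solid and one planar body satisfies (1) and (2) with $\gamma=1/2$.*

Part (b) shows that the lower bounds for hyperplanes apply to actual rigid motions. The outlier may be any correspondence that violates both epipolar constraints. The scene in (c) is a swinging door seen by a camera that moves along the direction of the hinge.

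Combining Theorems 1 and 3 gives a sharp restriction on $\epsilon$.

**Corollary.** *Consider exact data and the empirical dimension, with any $p>0$. If $\epsilon<2/5$, then in every scene the correct partition is eventually the only $\eta$-minimizer, for small enough $\eta$. If $2/5<\epsilon<1$, there is a scene in which, for every $\eta$, all $\eta$-minimizers eventually misclassify a fixed positive fraction of the data.*

The value $0.35$ used in [7] is below this threshold, while most of the recommended interval $[0.3,0.7]$ is above it.

## 6 Conclusions

A continuous dimension estimator responds to the shape of a cluster as well as to its thickness. Near an intersection, GDM can trade one for the other. We found the resulting error rate for the empirical dimension, and the best rates available to regular estimators on hyperplane models.

Our results are asymptotic, and their constants depend on the model. The upper bounds do not exclude a distant partition with a lower score. We have not settled exact recovery at $\epsilon=\epsilon_c$ or treated $\epsilon=1$. The lower bounds concern the objective itself, so they do not cover the outlier rejection and refitting stages of [7, §5].

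## 7 Appendix

### 7.1 Preliminary Estimates

For $A$ near $\Sigma_k$, let $\lambda(A)$ be its $d_k$ largest eigenvalues and $s(A)$ the remaining ones, both in decreasing order.

**Lemma 1.** *For a regular estimator there is a symmetric matrix $G_k$ such that $q_k(x)=x^TG_kx$ and*
$$F(\lambda(A');s)-F(\lambda(A);s)=\operatorname{tr}G_k(A'-A)+o(\|A'-A\|)$$
*as $A,A'\to\Sigma_k$ and $s\to0$.*

*Proof.* Let $g=\nabla_\lambda F(\lambda(\Sigma_k);0)$. By the mean value theorem and Weyl's inequality, the left side is $g\cdot(\lambda(A')-\lambda(A))+o(\|A'-A\|)$.

By symmetry, $g$ is constant on each group of equal eigenvalues of $\Sigma_k$. The sum of an isolated group of eigenvalues is a smooth function of the matrix, and its gradient is the spectral projector. Hence $g\cdot\lambda(A)$ is smooth near $\Sigma_k$. Its gradient at $\Sigma_k$ is $G_k=\sum_{i\le d_k}g_iu_iu_i^T$, where the $u_i\in L_k$ are orthonormal eigenvectors of $\Sigma_k$. Taking $s=0$ identifies $q_k$. ∎

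In particular, $F$ is strictly differentiable, and hence $C^1$, on the positive semidefinite matrices with a given proper range.

Given a partition $\Pi$, let $\Pi^*$ place every $v_n$ in its correct cluster. In the outlier setting, $\Pi^*$ leaves $z$ where $\Pi$ has it. Write $A_k^*=A_k(\Pi^*)$ and $h_{nk}=\operatorname{dist}(x_n,L_k)$. In the noise setting with $\tau>0$, call every cluster *thick*. In the outlier setting, only the cluster containing $z$ is thick.

The following facts hold eventually, for all placements of $z$. First, $A_k^*\to\Sigma_k$ when $\tau=0$, and otherwise
$$\|A_k^*-\Sigma_k\|\le C\tau\sqrt{\log(1/\tau)}.\tag{3}$$
This follows from the strong law in the noise setting. In the outlier setting it follows from Hoeffding's inequality and Borel–Cantelli.

Second,
$$A_k^*\succeq cP_k,\qquad |s(A_k^*)|\le C\tau^2,\qquad A_k^*\succeq c\tau^2I\ \text{ if $k$ is thick}.\tag{4}$$
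The middle bound follows by restricting $A_k^*$ to $L_k^\perp$. For the others, in the noise setting, combine $\Sigma_k(\tau)\succeq\frac12\Sigma_k-C\tau^2I$ with $\Sigma_k(\tau)\succeq c\tau^2I$ and the strong law. In the outlier setting, use the strong law and $P_k+zz^T\succ0$.

Third, split $v_n=P_kx_n+(I-P_k)x_n+(v_n-x_n)$. The last term vanishes unless all clusters are thick. So (4) gives a constant $\kappa$ with
$$v_nv_n^T\preceq\kappa A_k^*+3h_{nk}^2I\qquad\text{for all }n,k.\tag{5}$$

Finally, when $k$ attracts $j$, let $T_r$ be the set of class-$j$ points whose $x_n$ lies in the set in (2). For $\tau>0$ and $\tau\le r\le r_0$, where $r_0$ is a small constant,
$$\#\{n:\min_{l\ne y_n}h_{nl}\le r\}\le CNr^\gamma,\qquad |T_r|\ge cNr^\gamma.\tag{6}$$
It suffices to check dyadic $r$. Use the strong law in the noise setting, and Chernoff's bound with Borel–Cantelli in the outlier setting. For $\tau=0$, (6) holds eventually for each fixed small $r$.

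From now on, write $e=\operatorname{err}(\Pi)$, and let $\eta_0>0$ be a sufficiently small constant. Put
$$m_k=\frac1N\sum_{n:\,v_n\in\Pi_k}h_{nk}^2,\qquad m=\sum_km_k\le Ce.$$

**Lemma 2.** *Eventually, every partition with $e\le\eta_0$ satisfies*
$$(1-\kappa e)A_k^*\preceq A_k(\Pi)\preceq(1+\kappa e)A_k^*+3m_kI.\tag{7}$$
*Moreover, let $w\ge0$. Suppose that, for $\lambda$ near each $\lambda(\Sigma_k)$ and $|s|\le C(\tau^2+m)$, the function $F$ increases at rate at least $w$ in each coordinate of $s$. Then*
$$J(\Pi)-J(\Pi^*)\ge-Ce+w\,(m/4-Ce\tau^2).\tag{8}$$
*The choice $w=0$ is valid for every regular estimator.*

*Proof.* Write $A_k=A_k(\Pi)$. Cluster $k$ is obtained from $\Pi_k^*$ by removing at most $eN$ points, all with $h_{nk}=0$, and adding at most $eN$ others. Thus (5) gives (7), and also
$$A_k\succeq A_k^-+\frac1N\sum_{\text{added}}v_nv_n^T,\qquad A_k^-:=(1-\kappa e)A_k^*.\tag{9}$$

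Let $P$ project onto the eigenvectors belonging to $s(A_k)$. For a unit vector $u$ in its range, (4) and (7) give
$$c|P_ku|^2\le u^TA_ku\le C(\tau^2+m_k).$$
The projectors $P$ and $I-P_k$ have equal rank, so $\|P-(I-P_k)\|^2=\|P_kP\|^2\le C(\tau^2+m_k)$. Therefore
$$|Pv_n|^2\ge\tfrac12h_{nk}^2-C(\tau^2+m_k).$$
Take the trace of (9) against $P$. Since $\operatorname{tr}PA_k^-\ge\sum_is_i(A_k^-)$, we obtain
$$\sum_i\big(s_i(A_k)-s_i(A_k^-)\big)\ge\frac{m_k}2-Ce(\tau^2+m_k)\ge\frac{m_k}4-Ce\tau^2.$$
Each summand on the left is nonnegative by (9).

Scale invariance gives $F(A_k^-)=F(A_k^*)$. Changing $\lambda(A_k^-)$ to $\lambda(A_k)$ changes $F$ by at most $Ce$. Changing $s(A_k^-)$ to $s(A_k)$ raises it by at least $w(m_k/4-Ce\tau^2)$. Summing over $k$ proves (8). ∎

We record two consequences.

*An inequality for minimizers.* Suppose $\tau>0$ and $C_1\tau^\gamma\le e\le\eta_0$, with $C_1$ large. Apply (6) with $Cr^\gamma=e/2$. At least half of the misclassified points have distance greater than $r$ from the subspace of their assigned cluster. Hence
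$$m\ge ce^{1+2/\gamma}.\tag{10}$$
This is a standard use of a margin condition; a Gaussian analogue appears in [4]. For large $C_1$, (10) gives $m/4-Ce\tau^2\ge m/8$. If $\Pi$ is also an $\eta$-minimizer, then $J(\Pi)\le J(\Pi^*)$, and (8) yields
$$wm\le Ce.\tag{11}$$

*A competing partition.* Suppose $k$ attracts $j$. Obtain $\Pi'$ from $\Pi^*$ by moving $T_r$ to cluster $k$. Write $t=|T_r|/N\asymp r^\gamma$ and $A_l'=A_l(\Pi')$. This partition has $m\le tr^2$. Each moved point has $q_j(v_n)-q_k(v_n)\ge b-C\tau$. So for small $r$, Lemma 1 gives
$$\sum_l\Big[F\big(\lambda(A_l');s(A_l')\big)-F\big(\lambda(A_l^*);s(A_l')\big)\Big]\le-\frac{bt}2.\tag{12}$$

### 7.2 Proof of Theorem 1

Since $\delta>\epsilon$, near any point $(\lambda^0;0)$ and for $s_i>0$ we have
$$\frac{\partial F}{\partial s_i}=\frac{pF}2\left(\frac{s_i^{\epsilon/2-1}}{\operatorname{tr}A^{\epsilon/2}}-\frac{s_i^{\delta/2-1}}{\operatorname{tr}A^{\delta/2}}\right)\asymp s_i^{\epsilon/2-1}.\tag{13}$$

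*Proof of (a).* We may assume $\tau>0$. An $\eta$-minimizer is either stable or has error greater than $\eta-1/N$. It therefore suffices to treat a stable partition with $e\le\eta_0$.

Because the model is biased, some thick cluster $k$ attracts a class $j$. Let $r=c_1\tau^{1-\epsilon/2}$, which exceeds $\tau$ when $\tau$ is small. Suppose a point of $T_r$ lies in $\Pi_j$, and move it to $\Pi_k$.

By Lemma 1, the changes in the large eigenvalues of the two clusters contribute at most $-b/(2N)$ to $J$. The small eigenvalues of cluster $j$ do not increase, so their contribution is nonpositive.

The small eigenvalues $s_i$ of $A_k(\Pi)$ lie between $c\tau^2$ and $C(\tau^2+\eta_0)$, by (4) and (7). By (5) and $A_k^*\preceq2A_k(\Pi)$, each increases by at most $(2\kappa s_i+3r^2)/N$. By (13), the total change satisfies
$$N\,\Delta J\le-\frac b2+C(\tau^2+\eta_0)^{\epsilon/2}+C\tau^{\epsilon-2}r^2.$$
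This is negative when $\eta_0$, $c_1$ and $\tau$ are small, contradicting stability. So every point of $T_r$ is misclassified, and (6) gives $e\ge cr^\gamma$.

*Proof of (b).* Let $\eta\le\eta_0$, and first let $\tau>0$. If $e<C_1\tau^\gamma$, there is nothing to prove. Otherwise (10) and (11) apply, and by (13) we can take $w=c(\tau^2+m)^{\epsilon/2-1}$.

If $m>\tau^2$, they give
$$e^{\epsilon/\epsilon_c}\le Cm^{\epsilon/2}\le Ce.$$
This is impossible for small $\eta$, because $\epsilon<\epsilon_c$. Hence $m\le\tau^2$, and then $\tau^{\epsilon-2}e^{1+2/\gamma}\le Ce$. This is the claimed bound.

For $\tau=0$, choose $\gamma'<\gamma$ with $\epsilon<2\gamma'/(\gamma'+2)$. By (1), the variable $(\min_{l\ne y_n}h_{nl})^{-\gamma'}$ has finite mean. The strong law and Markov's inequality give the first bound of (6), with exponent $\gamma'$, simultaneously for all $r>0$. Thus (10), with $\gamma'$, and (11) hold whenever $0<e\le\eta$. The contradiction above now shows that $e=0$.

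*Proof of (c).* By (7), (12), (13) and monotonicity in $s$,
$$J(\Pi')-J(\Pi^*)\le-\frac{bt}2+C(\tau^2+tr^2)^{\epsilon/2}\le-cr^\gamma+C\tau^\epsilon+Cr^{\gamma\epsilon/\epsilon_c}.$$
Since $\epsilon>\epsilon_c$, we can fix $r$ so small that $t\le\min(\eta,\eta_0)$ and the right side is eventually at most $-cr^\gamma/2$.

An $\eta$-minimizer has $J(\Pi)\le J(\Pi')$. If $e\le\eta_0$, then (8) with $w=0$ gives $Ce\ge cr^\gamma/2$. In either case $e$ is bounded below by a positive constant. ∎

### 7.3 Proof of Theorem 2

*Proof of (a).* Suppose the conclusion fails. We show that
$$\sum_iR(2^{-i})^{-2}<\infty,\tag{14}$$
which is equivalent to $I(R)<\infty$.

We may assume $R(\tau)\ge\sqrt{\log(1/\tau)}$. Indeed, the conclusion also fails for $\tilde R=\max(R,\sqrt{\log(1/\tau)})$. If (14) holds for $\tilde R$, its terms are nonincreasing and hence $o(1/i)$. Then $\tilde R(2^{-i})=R(2^{-i})$ for large $i$.

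By our supposition, for every small $\tau$ there is a sample that satisfies the estimates of §7.1 and has an $\eta$-minimizer $\Pi$ with $e\le\tau R(\tau)$. In the outlier setting, $\tau$ ranges over the values $N^{-1/2}$. In the noise setting, $N$ can be taken as large as we like.

Fix a large constant $M$. Consider a small $\rho=2^{-i}$ with $R(\rho)\le\rho^{-1/4}$; the other indices contribute a finite amount to (14). Put $r=M\rho R(\rho)$. For $\tau\in[\rho,2\rho]$,
$$\tau\le r,\qquad e\le2r/M,\qquad r^3=o(\rho^2)\quad(\rho\to0).$$

Each cluster has one small eigenvalue. Define
$$\omega_l(s)=F(\lambda(\Sigma_l);s).$$
These are fixed functions, bounded and nondecreasing near $0$.

Choose a thick cluster that attracts another class, and form $\Pi'$ as in (12). For small $\rho$ it has error at most $\eta$, so $J(\Pi)\le J(\Pi')$. For $A=A_l(\Pi)$ or $A=A_l'$, Lemma 1 and (3) give
$$F(A)=\big[F(\lambda(A);s(A))-F(\lambda(A_l^*);s(A))\big]+\operatorname{tr}G_l(A_l^*-\Sigma_l)+\omega_l(s(A))+o(r).$$
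The brackets sum to at least $-Ce$ for $\Pi$, and to at most $-bt/2$ for $\Pi'$. The trace terms are the same for both. Since $t\ge cr$, a large $M$ gives
$$\sum_l\big[\omega_l(s(A_l'))-\omega_l(s(A_l(\Pi)))\big]\ge\frac{bt}2-Ce-o(r)\ge cr.\tag{15}$$
A cluster that is not thick has $s(A_l')=0$. Its term is nonpositive and can be dropped. By (4) and (7), both arguments in each remaining term are within $Cr^3$ of $s(A_l^*)$.

We now replace $s(A_l^*)$ by a deterministic quantity $\sigma_l(\tau^2)$.

- In the noise setting, let $\sigma_l(\tau^2)$ be the least eigenvalue of $\Sigma_l(\tau)$. It is simple for small $\tau$, so $\sigma_l$ is $C^1$ near $0$. Also $\sigma_l(0)=0$ and $\sigma_l'(0)>0$. For large $N$, $|s(A_l^*)-\sigma_l(\tau^2)|\le\tau^3$.
- In the outlier setting, let $\sigma_l(\tau^2)=\tau^2\operatorname{dist}(z,L_l)^2$. For the thick cluster, perturbation of a simple eigenvalue gives $s(A_l^*)=\sigma_l(\tau^2)+O(\tau^4)$.

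With $\ell=Cr^3$, monotonicity turns (15) into the deterministic inequality
$$\sum_{l=1}^K\big[\omega_l(\sigma_l(\tau^2)+\ell)-\omega_l(\sigma_l(\tau^2)-\ell)\big]\ge cr.\tag{16}$$

Choose at least $c\rho^2/\ell$ values of $\tau\in[\rho,2\rho]$ whose squares are separated by a large multiple of $\ell$. This is possible in the outlier setting too, because consecutive values of $1/N$ differ by $O(\rho^4)=o(\ell)$. For each $l$, the intervals $[\sigma_l(\tau^2)-\ell,\sigma_l(\tau^2)+\ell]$ are then disjoint and lie in $[c\rho^2,C\rho^2]$. Summing (16) gives
$$\sum_l\big[\omega_l(C\rho^2)-\omega_l(c\rho^2)\big]\ge\frac{c\rho^2}{r^2}=\frac{c}{M^2R(\rho)^2}.$$

As $\rho$ runs over dyadic values, the intervals $[c\rho^2,C\rho^2]$ have bounded overlap. The left sides therefore have a finite sum, which proves (14).

*Proof of (b).* Choose a continuous $\chi:[0,1]\to[0,1]$ that equals $1$ on $[0,1/(2D)]$ and $0$ on $[1/D,1]$. Define $\phi(0)=0$ and
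$$\phi'(u)=c_0\,\chi(u)\left(\frac1{uR(u^{1/4})^2}+u^{-3/4}\right).$$
This is integrable because $I(R)<\infty$. Choose $c_0$ so that $\phi=1$ on $[1/D,1]$. For $A$ with eigenvalues $\lambda_1,\dots,\lambda_D$, set
$$f(A)=\sum_{i=1}^D\phi(u_i),\qquad u_i=\lambda_i/\operatorname{tr}A.$$

The claims about rank are immediate. So is the first regularity condition, since the largest $u_i$ is at least $1/D$.

Convergence of $I(R)$ forces $R(\tau)\to\infty$ as $\tau\to0$. Hence $u\phi'(u)$ extends continuously to $u=0$ with value $0$. For $\lambda_i>0$,
$$\frac{\partial f}{\partial\lambda_i}=\frac1{\operatorname{tr}A}\Big(\phi'(u_i)-\sum_ju_j\phi'(u_j)\Big).$$
This shows that the gradient in the large eigenvalues is continuous. Since $\phi'(u)\to\infty$ as $u\to0$, it also shows that $\partial F/\partial s_i\ge c\,\phi'(s_i/\operatorname{tr}A)$ for small $s_i>0$. Thus $f$ is regular.

Let $\Pi$ be an $\eta$-minimizer with $\eta\le\eta_0$. We may assume $\tau>0$ and $e\ge C_1\tau$ for now, so that $m\ge ce^3$ and (11) holds.

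If $m>\tau^2$, we can take $w=cm^{-3/4}$. This gives $e^{3/4}\le Ce$, which is impossible for small $\eta$.

If $m\le\tau^2$, we can take $w=c/(\tau R(\tau))^2$. Indeed, $R(u^{1/4})\le R(\tau)$ for $\tau^4\le u\le C\tau^2$, while $u^{-3/4}\ge\tau^{-3}$ for $u<\tau^4$. Then (11) gives $e\le C\tau R(\tau)$.

For exact data, the bound is read as $e=0$. It follows as in §7.2, using $w=cm^{-3/4}$ and any $\gamma'\in(2/3,1)$. ∎

### 7.4 Proof of Theorem 3

*Proof of (a).* Choose a unit vector $\nu$ orthogonal to $L_k$ but not to $L_j$. On body $j$,
$$\operatorname{dist}(x,L_k)\ge|\nu\cdot x|=\frac{|Q(X)|}{X_3X_3'}.$$
Here $Q$ is a nonzero polynomial of degree at most two on the affine hull of the body.

If $Q$ is constant, (1) is immediate. Otherwise choose a direction in which its highest-degree part does not vanish. On every line in that direction, $Q$ has the same nonzero leading coefficient. So $\{|Q|\le r\}$ meets each such line in length at most $C\sqrt r$, for $r\le1$. Fubini's theorem gives (1) with $\gamma=1/2$.

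For image noise, $|v-x|\le C\tau$, and the conditional expectation of $vv^T$ given the feature and its class is
$$(aa^T+\tau^2H)\otimes(a'a'^T+\tau^2H).$$
Thus $\Sigma_k(\tau)$ is a polynomial in $\tau^2$. The images are not collinear, so $E[aa^T]$ and $E[a'a'^T]$ are positive definite on each body. Hence
$$\Sigma_k(\tau)\succeq\tau^2\big[\Sigma_k+c(H\otimes I+I\otimes H)\big].$$
The kernel of $H\otimes I+I\otimes H$ is the last coordinate axis, and the last diagonal entry of $\Sigma_k$ is $\pi_k>0$. So the matrix in brackets is positive definite.

For the two constructions, note that a solid body translating by $\mathbf t\ne0$ spans the hyperplane $a'\cdot(\mathbf t\times a)=0$. Indeed, the identity $(X+\mathbf t)^TBX=0$ forces $B$ to be antisymmetric with $\mathbf t^TB=0$.

*Proof of (b).* Let body 1 translate by $(1,0,1)$. Let body 2 be its mirror image under $Z=\operatorname{diag}(-1,1,1)$, translating by $(-1,0,1)$. Give them equal weights. With $W=Z\otimes Z$, we have $q_2(x)=q_1(Wx)$.

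On either body, the distance to the other hyperplane is a constant multiple of $|X_2|/(X_3X_3')$. So this is a hyperplane model.

Under the first motion, the point $(3,0,1)$ gives $x^*=(3,0,1)\otimes(2,0,1)$, and the point $(-9,0,3)$ gives $Wx^*$. These two vectors are linearly independent and lie in $L_1\cap L_2$.

Start with any solid distribution for body 1, with second-moment matrix $A$. For $\alpha,\beta\ge0$, put
$$g(\alpha,\beta)=F\big(A+\alpha x^*x^{*T}+\beta Wx^*x^{*T}W\big).$$
If $\partial_\alpha g=\partial_\beta g$ everywhere, then $g(\alpha,\alpha)=g(2\alpha,0)$. Letting $\alpha\to\infty$ and using scale invariance, we find that $F=1$ at a matrix of rank two. This contradicts regularity. So the two derivatives differ at some $\alpha,\beta>0$.

Add masses $\alpha$ and $\beta$ to body 1, spread uniformly over small balls around the two points, and normalize. By continuity of the derivative, $q_1(x^*)\ne q_1(Wx^*)$. Hence $q_1-q_2$ is positive at one of $x^*$ and $Wx^*$.

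Near the corresponding point of the plane $X_2=0$, the density is bounded below. This gives (2) with $j=1$, $k=2$ and $\gamma=1$. The other direction follows by symmetry.

*Proof of (c).* Let body 1 be solid and translate by $(0,1,0)$. Then $L_1$ is given by $a_1=a_1'$. Let body 2 be the door
$$X=(\alpha,\beta,1-\alpha)\ \longmapsto\ X'=(\alpha,\beta+1,1+\alpha),$$
with $(\alpha,\beta)$ uniform on $[-\frac12,\frac12]^2$. This motion is a quarter turn about the line $\alpha=0$, followed by the translation of body 1. On the door,
$$\operatorname{dist}(x,L_1)=\frac{|a_1-a_1'|}{\sqrt2}=\frac{\sqrt2\,\alpha^2}{1-\alpha^2}.\tag{17}$$
So $L_2\not\subset L_1$. Also $\dim L_2\le6$, since the entries of $X\otimes X'$ are quadratic polynomials in two variables. Thus $L_1\not\subset L_2$, and part (a) gives (1) with $\gamma=1/2$.

The hinge point $(0,0,1)$ gives the same vector $x^*$ under both motions. Start again with any solid distribution for body 1, with second-moment matrix $A$. The function $\theta\mapsto F(A+\theta x^*x^{*T})$ starts above $1$ and tends to $1$. So its derivative is negative at some $\theta>0$. Spreading mass $\theta$ over a small ball near the hinge point produces a solid body with $q_1(x^*)<0$.

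By scale invariance, $q_k$ is proportional to $1/\pi_k$ when $\mu_k$ is fixed. Taking $\pi_1$ small therefore makes $q_2-q_1\ge b>0$ in a neighborhood of $x^*$. By (17), the door points in this neighborhood that are within distance $r$ of $L_1$ have mass at least $c\sqrt r$. This is (2) with $\gamma=1/2$. ∎
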